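# Order First, Test Later

Claude

*Autonomous unpublished manuscript*

## An Optimal Approximation Algorithm for Troubleshooting with Dependent Actions and Postponed System Test

**Abstract.** When it is expensive to check whether a device works, a troubleshooter should perform several repair actions between checks. Ottosen and Jensen studied this problem for independent actions. We determine its approximability for single-fault models without questions in which actions may be imperfect and may repair overlapping sets of faults. The algorithm orders the actions greedily, ignoring the system test, and then places the tests by dynamic programming. We prove that it is a 4-approximation for every test cost. The same holds whenever the price of a group of actions is a nondecreasing concave function of their total cost. We also prove an exact optimality theorem. Fix the price function, and consider any performance guarantee stated in terms of the costs and failure probabilities of a competing sequence, and nondecreasing in those probabilities. Unless P = NP, if some deterministic polynomial-time algorithm meets the guarantee on all these models, then so does this algorithm.

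## Introduction

Suppose that an engine will not start. Several repairs might help, some of them address the same causes, and none is certain to work. Finding out whether the engine has been fixed requires an expensive test run. The mechanic must decide both what to do next and when to stop and test. We ask whether these two decisions have to be made together.

Ottosen and Jensen (2010) introduced troubleshooting with postponed system test for *independent* actions, where no two actions address the same fault. One of their heuristics sorts the actions by probability over cost and then partitions this order optimally. They asked for performance guarantees and conjectured that the problem is NP-hard. Lín (2011) confirmed the conjecture; the problem is a form of the batch scheduling problem of Albers and Brucker (1993).

For *dependent* actions and a free test, the problem contains min-sum set cover, and the best possible approximation factor is 4 (Feige et al., 2004; Streeter and Golovin, 2008; Lín, 2014). The closest work on costly tests is that of Tan et al. (2024). They turn a testing order into a batched one with an additive loss of $1/\sqrt2$ in the factor. Their result is formulated for independent components and a fixed setup cost, and carried over to our setting it would give $4.71$. For series systems, which correspond to models with only one possible fault, Segev and Shaposhnik (2022) give an approximation scheme. Harris et al. (2025) treat series systems with subadditive batch costs and obtain the factor 5 when their subproblems can be solved exactly.

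Our models have the following parameters:

1. A set of faults $\mathcal F$ with probabilities $\mathrm P(f)$.
2. A set $\mathcal A$ of $n$ actions with costs $C_\alpha>0$. We write $C_S=\sum_{\alpha\in S}C_\alpha$.
3. Success probabilities $\mathrm P(\alpha=yes\mid f)$, with no restriction on which actions address which faults.
4. A *price function* $g$. Performing a nonempty set $A$ of actions and then testing the system costs $g(C_A)$. We call $A$ a *compound action*.

The scenario of Ottosen and Jensen has $g(x)=x+C_D$, where $C_D$ is the cost of the test. We make three assumptions.

**Assumption 1.** *Exactly one fault is present at the start, no new faults arise, and no action is repeated.*

**Assumption 2.** *Given the fault, the actions succeed or fail independently.*

**Assumption 3.** *The function $g$ is positive, nondecreasing and concave on $(0,\infty)$.*

All input numbers are rational. In statements about running time, $g$ is rational on rationals and computable in polynomial time.

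*Remark.* The probability that all actions in $S$ fail is
$$Q(S)=\sum_{f\in\mathcal F}\mathrm P(f)\prod_{\alpha\in S}\bigl(1-\mathrm P(\alpha=yes\mid f)\bigr).$$
Both $Q(S)$ and $Q(S)-Q(S\cup\{\alpha\})$ are nonincreasing in $S$. Hence, for all $S,T\subseteq\mathcal A$,
$$Q(S)-Q(T)\le\sum_{\alpha\in T\setminus S}\bigl(Q(S)-Q(S\cup\{\alpha\})\bigr).\tag{1}$$
Our upper bounds use only (1), monotonicity and $Q(\emptyset)=1$. They therefore hold for every monotone submodular success probability $1-Q$ with $Q(\emptyset)=1$.

**Definition 1.** A *troubleshooting sequence* is an ordered partition $s=\langle A_1,\dots,A_\ell\rangle$ of $\mathcal A$. With $S_k=A_1\cup\dots\cup A_k$, its *expected cost of repair* is
$$\mathrm{ECR}(s)=\sum_{k=1}^{\ell}Q(S_{k-1})\,g(C_{A_k}).$$

An order that is within a factor 4 of optimal for a free test need not remain so for a costly test, however it is partitioned.

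**Example 1.** There is one fault. Action $\beta$ costs 1 and always succeeds. There are also $N$ cheap actions, each with cost $1/2$ and success probability $1/8$. For $C_D=0$ the optimum is 1, and the order with $\beta$ last has ECR below 4.

Now let $C_D=1/8$. Performing $\beta$ first costs $9/8$. A compound action of $k$ cheap actions costs $k/2+1/8\ge4.8\,(1-(7/8)^k)$, and a compound action containing $\beta$ and at least eight cheap actions costs more than $4.8$. So every partition of the order with $\beta$ last has ECR at least $4.8\,(1-(7/8)^{N-8})$. For large $N$ the ratio exceeds $4.26$.

We show that the greedy order suffers no such loss. With each sequence we associate a convex *profile* $\pi$ and a number $H(\pi)$, and we prove three facts:

- The greedy order, optimally partitioned, has ECR at most $H(\pi)$ (Theorem 1).
- $H(\pi)$ is at most four times the ECR of the sequence (Theorem 2).
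- Unless P = NP, no polynomial-time algorithm can guarantee less than $H(\pi)$, for any profile or price function (Theorem 4).

The first and third facts give the optimality theorem, Theorem 5.

## A Greedy Algorithm

Algorithm 1 repeatedly picks the action with the highest ratio of additional repair probability to cost. This order does not depend on $g$. The algorithm then finds an optimal partition of the order, using the recursion of Ottosen and Jensen. For independent actions it is their Algorithm 5 with the $\mathrm P/\mathrm C$ order. It evaluates $Q$ and $g$ a total of $O(n^2)$ times.

**Algorithm 1** Greedy order with optimal partition

```
1: Let G[0] = ∅
2: for j = 0 to n-1 do
3:     Choose α outside G[j] maximizing (Q(G[j]) - Q(G[j] ∪ {α})) / C(α)
4:     Let G[j+1] = G[j] ∪ {α}
5: Let V[n] = 0
6: for j = n-1 down to 0 do
7:     Let V[j] = min over i > j of  Q(G[j]) · g(C(G[i] \ G[j])) + V[i]
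8: return a sequence that attains V[0]
```

The value $Q(\mathcal A)$ does not occur in the ECR, because troubleshooting ends when the actions run out. We therefore put $\bar Q(\mathcal A)=0$, and $\bar Q(S)=Q(S)$ for $S\ne\mathcal A$.

**Definition 2.** A *chain* is a list of sets $\emptyset=T_0\subset\dots\subset T_m$ whose *levels* $R_j=\bar Q(T_j)$ satisfy $1=R_0>\dots>R_m=0$. With $t_j=C_{T_j}$, the *slope* of step $j$ is
$$\sigma_j=\frac{R_j-R_{j+1}}{t_{j+1}-t_j}\qquad(0\le j<m).$$
A sequence *follows* the chain if each of its sets $S_k$ belongs to the chain or equals $\mathcal A$.

The next lemma is the usual greedy inequality. To handle models in which repair may fail altogether, we truncate the greedy order, as Harris et al. (2025) also do.

**Lemma 1.** *There is a chain, made of sets $G_j$ computed by Algorithm 1, such that*
$$R_j\le\bar Q(T)+\sigma_jC_T\qquad\text{for all }j<m\text{ and }T\subseteq\mathcal A.\tag{2}$$

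*Proof.* Let $e_j$ be the maximum in line 3. Let $J$ be the first index for which $J=n-1$, or $Q(G_{J+1})=0$, or $e_J<Q(G_J)/C_{\mathcal A}$. Put $T_j=G_j$ for $j\le J$. Put $T_{J+1}=G_{J+1}$ if $Q(G_{J+1})=0$, and $T_{J+1}=\mathcal A$ otherwise.

For $j<J$ we have $\sigma_j=e_j\ge R_j/C_{\mathcal A}>0$. The last step ends at level 0, so $\sigma_J\ge R_J/C_{\mathcal A}$. In each of the three cases we also have $\sigma_J\ge e_J$. Now $\sigma_j\ge e_j$ and (1) give (2) for $T\neq\mathcal A$, while $\sigma_j\ge R_j/C_{\mathcal A}$ gives it for $T=\mathcal A$. □

## Placing Tests Between Indivisible Actions

We first describe what a competing sequence tells us about the greedy order.

**Definition 3.** The *record* of a sequence is the list of pairs $(c_k,r_k)=(C_{A_k},\bar Q(S_k))$, cut off after the first pair with $r_k=0$. For a record of length $\ell$ we write
$$r_0=1,\qquad B_k=c_1+\dots+c_k,\qquad p_k=r_{k-1}-r_k,\qquad\lambda_k=p_k/c_k.$$
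Its ECR is $\sum_kr_{k-1}g(c_k)$, which equals the ECR of the sequence. A *profile* is a record with $\lambda_1\ge\dots\ge\lambda_\ell>0$.

Given a sequence $s$, take the lower convex envelope of the points $(B_k,r_k)$, $0\le k\le\ell$, and replace each $r_k$ by the value of the envelope at $B_k$. The envelope is convex, positive before $B_\ell$ and zero at $B_\ell$, so the result is a profile. We call it *the profile of $s$*. It has the same costs as $s$ and no larger probabilities $r_k$, so its ECR is at most $\mathrm{ECR}(s)$.

**Definition 4.** For a profile $\pi$ and $0<z\le1$, let
$$\mu(z)=\max_{1\le k\le\ell}\frac{z-r_k}{B_k},\qquad\tau(z)=\int_z^1\frac{dy}{\mu(y)}.$$
The *fluid cost* of $\pi$ is
$$H(\pi)=\inf\sum_{i\ge1}u_{i-1}\,g\bigl(\tau(u_i)-\tau(u_{i-1})\bigr),\tag{3}$$
where the infimum is over all infinite sequences of levels $1=u_0>u_1>\cdots$ that tend to 0.

Thus $H(\pi)$ is the optimal ECR of an imaginary process. Its failure probability $z$ falls at rate $\mu(z)$ per unit of action cost, and it can be interrupted for a test at any moment.

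Both $\mu(z)$ and $\mu(z)/z$ are nondecreasing, and $z/B_\ell\le\mu(z)\le z/B_1$. Hence $\tau$ is a decreasing bijection from $(0,1]$ to $[0,\infty)$, and
$$\tau(z/e)-\tau(z)\le B_\ell.\tag{4}$$

**Example 2.** Let $g(x)=x+1$, and let $\pi$ consist of the single pair $(1,0)$, so that its ECR is 2. Then $\mu(z)=z$ and $\tau(z)=\ln(1/z)$. The fluid cost is $H(\pi)=\min_{x>0}(x+1)/(1-e^{-x})\approx3.146$.

A real action cannot be interrupted. We therefore move each desired test at random to the beginning or the end of the step in which it falls. Interpolated points are eliminated in a related way by Archer et al. (2008) for the minimum latency problem. Here the rounding has a cost, which we compute exactly. For $R_{j+1}<z\le R_j$, write $R(z)=R_j$ and $\sigma(z)=\sigma_j$.

**Lemma 2.** *Let a chain and levels $1=u_0\ge u_1\ge\cdots$ tending to 0 be given. There are random indices $0=v_0\le v_1\le\cdots$, eventually equal to $m$, such that $\mathrm E[R_{v_i}]=u_i$ and*
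$$\mathrm E\bigl[R_{v_{i-1}}(t_{v_i}-t_{v_{i-1}})\bigr]=\int_{u_i}^{u_{i-1}}\frac{\max\{u_{i-1},R(z)\}}{\sigma(z)}\,dz.\tag{5}$$

*Proof.* For each $j<m$, draw $\theta_j$ uniformly from $(R_{j+1},R_j)$, independently. Let $v_i$ be the number of $j$ with $\theta_j\ge u_i$. These indices start at 0, never decrease, and eventually equal $m$.

If $R_{j+1}<u_i\le R_j$, then $v_i=j$ with probability $(u_i-R_{j+1})/(R_j-R_{j+1})$, and $v_i=j+1$ otherwise. If $u_i=0$, then $v_i=m$. In both cases $\mathrm E[R_{v_i}]=u_i$.

Step $j$ contributes to $t_{v_i}-t_{v_{i-1}}$ exactly when $u_i\le\theta_j<u_{i-1}$. Condition on such a value of $\theta_j$. There are two cases.

- If $u_{i-1}\le R_j$, then $v_{i-1}=j$, so $R_{v_{i-1}}=R_j$.
- If $u_{i-1}>R_j$, then $v_{i-1}$ depends only on $\theta_0,\dots,\theta_{j-1}$, so $R_{v_{i-1}}$ still has mean $u_{i-1}$.

The conditional mean is therefore $\max\{u_{i-1},R_j\}$. The step has cost $(R_j-R_{j+1})/\sigma_j$, and $\theta_j$ has density $1/(R_j-R_{j+1})$. Integrating over $\theta_j$ and summing over $j$ gives (5). □

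The term $R(z)$ in (5) is the cost of indivisibility. However, a long greedy step keeps its initial slope throughout, whereas the fluid process slows down. This gain always covers the cost.

**Theorem 1.** *Let $s$ be any troubleshooting sequence, and let $\pi$ be its profile. Then the sequence returned by Algorithm 1 has ECR at most $H(\pi)$.*

*Proof.* Take the chain of Lemma 1. By (2), the line $t\mapsto R_j-\sigma_jt$ lies on or below all points of the record of $s$, and hence on or below their lower convex envelope. Therefore $\sigma_j\ge\mu(R_j)$. For $0<z\le\min\{u,R_j\}$, the monotonicity of $\mu(z)$ and $\mu(z)/z$ gives
$$\frac{u}{\sigma_j}\le\frac{u}{\mu(z)}\qquad\text{and}\qquad\frac{R_j}{\sigma_j}\le\frac{R_j}{\mu(R_j)}\le\frac{z}{\mu(z)}\le\frac{u}{\mu(z)}.$$

Fix levels as in (3) and apply Lemma 2. Put $x_i=\tau(u_i)-\tau(u_{i-1})$ and $\Delta_i=t_{v_i}-t_{v_{i-1}}$. The two inequalities above and (5) give
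$$\mathrm E[R_{v_{i-1}}\Delta_i]\le u_{i-1}x_i.$$

Form a random sequence from the nonempty sets $T_{v_i}\setminus T_{v_{i-1}}$. If $T_m\ne\mathcal A$, append $\mathcal A\setminus T_m$, which is reached with probability 0. By Assumption 3 there are $a_i,b_i\ge0$ with $g(x)\le a_i+b_ix$ for all $x>0$, and with equality at $x_i$. The mean ECR of the random sequence is thus at most
$$\sum_i\mathrm E\bigl[R_{v_{i-1}}(a_i+b_i\Delta_i)\bigr]\le\sum_iu_{i-1}(a_i+b_ix_i)=\sum_iu_{i-1}g(x_i).$$
Every outcome is a partition of the greedy order, and Algorithm 1 returns the best such partition. Taking the infimum over the levels completes the proof. □

## The Factor Four

Fix a profile $\pi$. Let $r(t)$ be the piecewise linear function through the points $(B_k,r_k)$, with $r(t)=0$ for $t\ge B_\ell$. It is convex. Let $B:[0,1]\to[0,B_\ell]$ be the inverse of its restriction to $[0,B_\ell]$. Since $z\le r_k+\mu(z)B_k$ for $0\le k\le\ell$, interpolation gives
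$$\mu(z)\ge\frac{z-w}{B(w)}\qquad(0\le w<1).\tag{6}$$

We compare $H(\pi)$ and $\mathrm{ECR}(\pi)$ through the auxiliary function
$$\Pi(x)=\min_{1\le k\le\ell}\Bigl(\frac1{\eta_k}+\frac12\Bigr)g(\eta_kx),\qquad\text{where }\ \eta_k=\frac{2p_k}{r_{k-1}+r_k}\in(0,2].$$
Like $g$, it is positive, nondecreasing and concave on $(0,\infty)$.

**Lemma 3.** $\displaystyle\int_0^1\Pi(B(z))\,dz\le\mathrm{ECR}(\pi)$.

*Proof.* The function $\lambda(t)=-r'(t)$ is a probability density on $(0,B_\ell)$. Put $M(t)=r(t)/\lambda(t)$. By convexity $0<M(t)\le B_\ell$. We claim that
$$\int_0^{B_\ell}\Pi(t)\lambda(t)\,dt\le\int_0^{B_\ell}\Pi(M(t))\lambda(t)\,dt.\tag{7}$$
On $(0,B_\ell]$, a positive nondecreasing concave function is a constant plus a nonnegative mixture of the functions $x\mapsto\min\{x,y\}$ with $y>0$. Constants give equality in (7), so it suffices to check these functions. Convexity gives $r(t)-r(t+y)\le\min\{r(t),y\lambda(t)\}$. Hence
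$$\int_0^{B_\ell}\min\{t,y\}\lambda(t)\,dt=\int_0^yr(t)\,dt=\int_0^{B_\ell}\bigl(r(t)-r(t+y)\bigr)dt\le\int_0^{B_\ell}\min\{M(t),y\}\lambda(t)\,dt,$$
which proves (7).

The left side of (7) is the integral in the lemma. On the right side, the interval $(B_{k-1},B_k)$ has probability $p_k$, and the mean of $M$ on it is $(r_{k-1}+r_k)/(2\lambda_k)=c_k/\eta_k$. By Jensen's inequality this interval contributes at most
$$p_k\,\Pi(c_k/\eta_k)\le p_k\Bigl(\frac1{\eta_k}+\frac12\Bigr)g(c_k)=r_{k-1}\,g(c_k).$$
Summing over $k$ proves the lemma. □

**Lemma 4.** *Let $0<\eta\le2$, $q=1-e^{-\eta}$ and $b=(1/\eta+1/2)^{-1}$. Then $b\le q+q^2/4$.*

*Proof.* Comparing power series gives $x\cosh x\le(1+x^2/3)\sinh x$ for $x>0$. So
$$\frac1q=\frac12+\frac12\coth\frac\eta2\le\frac1b+\frac\eta{12},$$
that is, $b/q\le1+\eta b/12$. Since $\eta\le2$ and $b\le1$, we get $b\le7q/6$, and therefore $\eta b\le7q/3<3q$. Substituting this back gives $b/q\le1+q/4$. □

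As in the min-sum set cover analysis of Feige et al. (2004), we now compare level $u$ of our process with level $u/2$ of the competitor.

**Theorem 2.** *Every profile satisfies $H(\pi)\le4\,\mathrm{ECR}(\pi)$.*

*Proof.* Write $K(z)=\Pi(B(z))$. This function is continuous on $[0,1/2]$. We construct the levels in (3) one at a time, starting from 1.

At level $u$, choose $w\in[0,u/2]$ to minimize $K(w)/(u-w)$, and call the minimum $\kappa$. Let $\eta$ be one of the $\eta_k$ attaining the minimum in $\Pi(B(w))$, and let $q$ and $b$ be as in Lemma 4. The next level is
$$u'=w+(u-w)e^{-\eta}>0.$$
The drop is $d=u-u'=(u-w)q\ge uq/2$. Only finitely many values of $q$ occur, so the levels tend to 0.

By (6),
$$\tau(u')-\tau(u)\le B(w)\ln\frac{u-w}{u'-w}=\eta B(w).$$
The corresponding term of (3) is therefore at most
$$u\,g(\eta B(w))=u\,b\,K(w)=\kappa\,u(u-w)\,b.$$
On the other hand, $K(z)\ge\kappa(u-z)$ for all $z\le u/2$. Hence
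$$4\int_{u'/2}^{u/2}K(z)\,dz\ \ge\ \kappa\,d\Bigl(u+\frac d2\Bigr)\ \ge\ \kappa\,u(u-w)\Bigl(q+\frac{q^2}4\Bigr).$$
By Lemma 4, the term is at most $4\int_{u'/2}^{u/2}K$. Summing over all levels gives $H(\pi)\le4\int_0^{1/2}K$, and Lemma 3 completes the proof. □

**Corollary 1.** *Under Assumptions 1–3, Algorithm 1 is a 4-approximation. In particular, this holds for $g(x)=x+C_D$ with any $C_D\ge0$.*

*Proof.* Apply Theorems 1 and 2 to the profile of an optimal sequence. □

## A Matching Lower Bound

In this section the price function is fixed, and algorithms are deterministic. We first identify the fluid process with the classical optimal allocation of search effort under exponential detection (Koopman, 1957). Let $\rho$ be the inverse of $\tau$.

**Lemma 5.** *If $x_1,\dots,x_\ell\ge0$ have sum $t$, then $\sum_kp_ke^{-x_k/c_k}\ge\rho(t)$.*

*Proof.* For $0<y\le\lambda_1$ put
$$\Phi(y)=\sum_k\min\{p_k,yc_k\},\qquad L(y)=\sum_{k:\lambda_k>y}c_k\ln\frac{\lambda_k}y.$$
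Since the $\lambda_k$ are nonincreasing, $\Phi(y)=\min_{k\ge1}(r_k+yB_k)$. Hence $\mu(\Phi(y))=y$. Moreover $\Phi(\lambda_1)=1$, $L(\lambda_1)=0$, and $\Phi'(y)=-yL'(y)$ except at finitely many points. Substitution in the integral for $\tau$ gives $\tau(\Phi(y))=L(y)$.

Choose $y$ with $L(y)=t$, so that $\Phi(y)=\rho(t)$. The minimum of $p_ke^{-x/c_k}+yx$ over $x\ge0$ is $yc_k+yc_k\ln(\lambda_k/y)$ if $\lambda_k>y$, and $p_k$ otherwise. Summing over $k$ gives $\sum_kp_ke^{-x_k/c_k}+yt\ge\Phi(y)+yL(y)$, which is the claim. □

We use the following form of the hardness of set cover.

**Theorem 3** (Feige, 1998; Feige et al., 2004)**.** *For all constants $\Lambda,\varepsilon>0$ it is NP-hard, given a set system and an integer $h$, to distinguish between these cases:*

- *Yes: some $h$ sets cover all elements.*
- *No: for every $j\le\Lambda h$, any $j$ sets leave at least a fraction $(1-1/h)^j-\varepsilon$ of the elements uncovered.*

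Feige et al. derive the hardness of min-sum set cover from weighted copies of such a system. We use the same device, with weights and costs taken from the profile.

**Theorem 4.** *Let $\pi$ be a profile and let $Y<H(\pi)$. Unless P = NP, no polynomial-time algorithm returns a sequence of ECR at most $Y$ on every model that has a sequence with record $\pi$. This holds even if all success probabilities are 0 or 1.*

*Proof.* By increasing $Y$ we may assume it is rational. Choose $\delta\in(0,1)$ with
$$(1-\sqrt\delta)\bigl(H(\pi)-2\sqrt\delta\,g(B_\ell)\bigr)>Y.$$
Apply Theorem 3 with $\Lambda=\ln(1/\delta)$ and $\varepsilon=\delta/2$. We may assume that the system has at least $h$ sets, that together they cover all elements, and that $h$ exceeds any given constant. All other instances can be decided directly in polynomial time. For large $h$, in the No case any $j$ sets leave at least a fraction $e^{-j/h}-\delta$ uncovered. This also holds for $j>\Lambda h$, where the bound is negative.

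Take $\ell$ disjoint copies of the system. The elements of copy $k$ are faults that share the probability $p_k$ equally. Each set in copy $k$ is an action of cost $c_k/h$ that repairs exactly its own elements, with certainty.

In the Yes case, let $A_k$ be a cover of copy $k$ by exactly $h$ sets, and put any unused actions last. This sequence has record $\pi$.

In the No case, suppose that a set $S$ spends $x_k$ on copy $k$. By Lemma 5,
$$Q(S)\ge\sum_kp_ke^{-x_k/c_k}-\delta\ge\rho(C_S)-\delta.$$
Take any sequence and put $u_i=\rho(C_{S_i})$, so that $C_{A_i}=\tau(u_i)-\tau(u_{i-1})$. Since $Q(\mathcal A)=0$, the last $u_i$ is at most $\delta$. Let $J$ be the first index with $u_J\le\sqrt\delta$. For $i\le J$ we have
$$Q(S_{i-1})\ge u_{i-1}-\delta\ge(1-\sqrt\delta)\,u_{i-1}.$$
Use the levels $u_0,\dots,u_J,u_J/e,u_J/e^2,\dots$ in (3). By (4), the terms after the first $J$ sum to at most $2\sqrt\delta\,g(B_\ell)$. So the first $J$ terms sum to at least $H(\pi)-2\sqrt\delta\,g(B_\ell)$, and the ECR of the sequence exceeds $Y$.

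An algorithm as in the statement would therefore distinguish the two cases. □

**Definition 5.** A *guarantee* is a real function $\varphi$ of records that is nondecreasing in the $r_k$ when $\ell$ and the $c_k$ are fixed. An algorithm *meets* $\varphi$ if, for every model and every sequence $s$ in that model, the ECR of its output is at most $\varphi$ of the record of $s$.

Approximation factors and additive error bounds are guarantees. So is any nondecreasing function of the optimal ECR. So are bounds that put different nonnegative factors on the competitor's action cost and test cost.

**Theorem 5.** *Assume P ≠ NP, and fix a price function satisfying Assumption 3. Every guarantee that is met by some deterministic polynomial-time algorithm is met by Algorithm 1.*

*Proof.* Suppose that a polynomial-time algorithm meets $\varphi$. By Theorem 4, $\varphi(\pi)\ge H(\pi)$ for every profile $\pi$. Let $s$ be any sequence in any model, and let $\pi$ be its profile. By Theorem 1, Algorithm 1 has ECR at most $H(\pi)\le\varphi(\pi)$. By monotonicity this is at most $\varphi$ of the record of $s$. □

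In particular, unless P = NP, the best approximation factor for a given $g$ is exactly $\sup_\pi H(\pi)/\mathrm{ECR}(\pi)$, and Algorithm 1 attains it. For a fixed test cost this supremum is 4, as it is for a free test.

**Example 3.** Let $g(x)=x+C_D$. Take $(c_k,r_k)=(c,1/(k+1))$ for $k<\ell$, and $(c_\ell,r_\ell)=(\ell c,0)$. This is a profile with ECR at most $(c+C_D)(2+\ln\ell)$.

Let $4/\ell\le z<1$. If $k<\ell$ and $r_k<z$, then
$$\frac{z-r_k}{B_k}=\frac{r_k(z-r_k)}{(1-r_k)\,c}\le\frac{z^2}{4(1-z)\,c}.$$
The same bound holds for $z/B_\ell$, and hence for $\mu(z)$. Since $g(x)\ge x$,
$$H(\pi)\ge\int_0^1\frac{z\,dz}{\mu(z)}\ge4c\,\bigl(\ln(\ell/4)-1\bigr).$$
Together with Theorem 2, this shows that $H(\pi)/\mathrm{ECR}(\pi)$ tends to 4 as $c$ and $\ell$ grow.

## Cost Clusters and Multiple Faults

Lemma 2 applies to any chain, so it also serves in other troubleshooting scenarios. In this section we drop Assumptions 1 and 2, and let $Q$ be any nonincreasing failure probability with $Q(\emptyset)=1$. We let $C_S$ be any strictly increasing set function with $C_\emptyset=0$. The $k$th compound action has price $g(c_k)$, where $c_k=C_{S_k}-C_{S_{k-1}}$. This models covers that must be removed before some actions can be performed and that may stay off during tests.

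*Remark.* Suppose that $C$ is subadditive, and that each step of a chain has slope within a factor $\gamma\ge1$ of the steepest possible step. Then (2) holds with $\gamma C_T$ in place of $C_T$. Apply the proofs of Theorems 1 and 2 to the profile with costs $\gamma c_k$. Since $g(\gamma x)\le\gamma g(x)$, the best sequence following the chain is a $4\gamma$-approximation. This extends the $4\gamma$ bound of Happach et al. (2022) for such chains to concave prices.

Now suppose that each action replaces one component, and that the device works once a random nonempty set $X$ of faulty components has been replaced. Then $Q(S)=\mathrm P(X\not\subseteq S)$ is submodular, whatever the distribution of $X$. For a free test and submodular costs, a decomposition in the style of Sidney (1975) gives the factor 2 (Fokkink et al., 2019). This factor also survives a costly test.

**Theorem 6.** *Let $Q$ and $C$ be submodular and computable in polynomial time, and let $g(x)=x+C_D$. In polynomial time one can find a sequence whose ECR is at most*
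$$2\sum_kr_{k-1}c_k+C_D\sum_kr_{k-1}$$
*for the record of every sequence. In particular, it is a 2-approximation.*

*Proof.* Lowering the value at $\mathcal A$ preserves submodularity, so $F_y=\bar Q+yC$ is submodular for $y>0$. Suppose that $S$ minimizes $F_y$ and $T$ minimizes $F_{y'}$, where $0<y'<y$. Submodularity of $F_{y'}$ gives
$$F_y(S\cap T)+F_{y'}(S\cup T)\le F_y(S)+F_{y'}(T)-(y-y')(C_S-C_{S\cap T}),$$
which forces $S\subseteq T$. Hence the vertices of the lower convex envelope of all points $(C_T,\bar Q(T))$, down to the first vertex at level 0, form a chain. Repeated minimization of $F_y$, with $y$ the slope between two known points of the envelope, finds the chain in $O(n)$ calls. Each call takes polynomial time (Grötschel et al., 1981). We return the best sequence following the chain, found as in Algorithm 1.

Given a record, apply Lemma 2 with $u_k=r_k$, continued by zeros. The mean test cost is at most $C_D\sum_kr_{k-1}$. In (5) we have $\max\{u_{k-1},R(z)\}\le u_{k-1}+R(z)-z$. So the mean action cost is at most $I_1+I_2$, where
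$$I_1=\sum_kr_{k-1}\int_{r_k}^{r_{k-1}}\frac{dz}{\sigma(z)},\qquad I_2=\int_0^1\frac{R(z)-z}{\sigma(z)}\,dz.$$
The point $(B_k,r_k)$ lies on or above the envelope, so $\int_{r_k}^1dz/\sigma(z)\le B_k$. Summation by parts gives $I_1\le\sum_kp_kB_k=\sum_kr_{k-1}c_k$.

On step $j$, the integral of $R_j-z$ equals that of $z-R_{j+1}$, which is at most that of $z$. Hence $I_2\le\int_0^1z\,dz/\sigma(z)\le I_1$. □

## Conclusion And Further Research

For single-fault troubleshooting with dependent actions, the order of the actions can be chosen without knowing what a test costs. The greedy order, optimally partitioned, is within a factor 4 of optimal for every nondecreasing concave price function. Unless P = NP, it also meets every guarantee, in the sense of Definition 5, that a deterministic polynomial-time algorithm can meet.

This optimality is a worst-case statement about the whole class of models. Subclasses can admit better algorithms, as series systems with a fixed test cost do. We leave open whether Theorem 6 extends to all concave prices, and what the corresponding theory is for models with questions or unreliable system tests.
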